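# Multi-Hop Retrieval from a Coarse KV Cache: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-hop Retrieval Attention (MuRA) lets a hybrid block follow chains of attention edges through a shared KV cache. Eitan, Yehudai and Maron showed that one head following $m$ edges can compose $m$ functions. Their construction gives each table entry its own node in the attention graph. This is impossible when a token holds $q$ entries, or when edges point to blocks of $q$ tokens, as in the kernel they propose for implementing MuRA. We determine the cost of such coarsening. Unless its capacity is polynomial in the table size, an $m$-hop block with $h$ heads that retrieves $K$ cache cells in total must satisfy $h^2K=\Omega(q^{m-1})$. A construction matches this trade-off up to a factor $O(q(m+q))$. Up to polynomial factors, the optimal budget is therefore $q^{m/3}$, the cube root of the cost of following every pointer. With just two entries per token, composing $\Theta(\log n)$ functions on $[n]$ requires capacity $n^{\Omega(1)}$ at every retrieval depth, whereas polylogarithmic capacity suffices with one entry per token. Passing $\log_2q$ bits from hop to hop restores a linear budget, and fewer bits do not.

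## 1 Introduction

Hybrid language models combine a few full-attention layers with many cheaper layers. In recent designs, the cheaper layers read selected entries of the full-attention KV cache [2]. Eitan, Yehudai and Maron [1] extend this selection to several hops. Their MuRA block retrieves the tokens that the current token attends to most, then the tokens that those attend to most, and so on. They prove that $m$ hops suffice to compose $m$ functions, while composing $m+1$ requires polynomial capacity.

A multi-hop neighborhood can be exponentially large. The construction in [1] avoids this by following a single chain: each token stores one function value and points to the token storing the next. The position reached is the only information that one hop passes to the next, so it must identify the entry being looked up.

Positions are often coarser than entries. A token may hold several entries. Routing may also be coarser than tokens. The implementation suggested in [1] builds on the HySparse kernel, which outputs one maximum score per block of keys and selects whole blocks, of 64 tokens by default [2, Section 3.2]. In either case, a hop arrives at a *cell* of $q$ entries without knowing which one it came for. We therefore ask: *what does multi-hop retrieval cost when a cache cell holds $q$ entries rather than one?*

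Ordinary transformers pay little for packed tokens, since pointer doubling [8] can use one head per entry of a token. For MuRA, the obvious solution is to follow all $q$ pointers of each retrieved cell, at a cost of about $q^m$. We show that an exponential cost is necessary, but that its base is $q^{1/3}$.

The exponent comes from the pairwise nature of attention scores. The two ends of an edge together know three consecutive pointers of the composition chain. A guess about every third pointer therefore constrains every edge. We prove that no use of scores, rankings or pre-attention recurrence does better.

Our contributions are:

- **A cube-root construction.** For every $s\le m/3$, a block with $q^s$ heads composes $m$ functions while retrieving about $q^{m-2s}$ cells in total.
- **A matching lower bound.** Every $m$-hop block of small capacity needs $h^2K=\Omega(q^{m-1})$, even to succeed on half of all inputs.
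- **Hardness at every depth.** With packed tokens, the capacity is exponential in $m$ for every choice of retrieval depth and widths.
- **A minimal repair.** Labelling edges with one of $q$ values restores a budget of $m+1$. With fewer labels, the budget of an $m$-hop block remains exponential.

## 2 MuRA Blocks on a Coarse Cache

### 2.1 Function Composition and Cache Cells

As in [1], the input lists the tables of $f_1,\dots,f_m:[n]\to[n]$, followed by a query $x\in[n]$. The required output is $(f_1\circ\cdots\circ f_m)(x)$. We index the tables in order of application:
$$g_i=f_{m+1-i},\qquad x_1=x,\qquad x_{i+1}=g_i(x_i).$$
We call the table of $g_i$ *level $i$*, so higher levels appear earlier in the input. *Accuracy* refers to independent uniform table entries and a uniform query. Throughout, $m,q\ge2$ and $n/q$ is a power of two.

**Definition 2.1.** Divide each table into *cells* of $q$ consecutive entries. The query forms one more cell, denoted $\star$. We consider two settings.

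- With **packed tokens**, each cell is one token.
- With **block routing**, each entry is one token, but retrieval selects whole cells and continues from all their tokens.

In each head, every token ranks the earlier cells by the largest attention logit it assigns to their tokens. Ties favor the more recent cell. A cell thus has at most $\Delta$ rankings, where $\Delta=1$ for packed tokens and $\Delta=q$ for block routing.

**Definition 2.2.** Fix a head $j$ and widths $\boldsymbol\kappa=(\kappa_1,\dots,\kappa_M)$. A *step of rank $a$* leads from a cell to the $a$-th cell in one of its rankings. A *$\boldsymbol\kappa$-path* is a sequence of steps whose ranks $a_1,\dots,a_\ell$ satisfy $a_k\le\kappa_{r_k}$ for some $r_1<\dots<r_\ell$. The neighborhood $\mathcal N_j^{\boldsymbol\kappa}(y)$ consists of the endpoints of $\boldsymbol\kappa$-paths from $y$, including $y$ itself.

The *retrieval tree size* $R(\boldsymbol\kappa)$ is the sum of $\Delta^\ell$ over all such rank sequences, including the empty one.

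For $q=1$, these are the neighborhoods of [1]. Every neighborhood has at most $R(\boldsymbol\kappa)$ cells. With packed tokens, $R(1,\dots,1)=M+1$.

### 2.2 Block Structure and Cost

Following [1], a MuRA block of width $d$ has $L_{\rm pre}$ recurrent layers, one causal full-attention layer with $h$ heads, and any number of sparse layers. Recurrent layers have $d$-dimensional states and arbitrary transition and output maps. Head $j$ of a sparse layer forms a new query and attends to cached keys and values within the neighborhood of head $j$. We allow arbitrary embeddings, decoders and position-wise maps between layers.

Scalars have $p\ge\log_2(mn+1)$ bits. As in [1], quantized attention terms are accumulated exactly. The contribution of any set of tokens to the attention sums at one position therefore takes $O(pd)$ bits.

**Definition 2.3.** The *budget* on a given input and the *capacity* of a block are
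$$K=\sum_{j=1}^h|\mathcal N_j^{\boldsymbol\kappa}(\star)|,\qquad C=pd\,(L_{\rm pre}+1)\,R(\boldsymbol\kappa).$$

**Remark.** The capacity in [1] uses $M\prod_r\kappa_r$ in place of $R(\boldsymbol\kappa)$ and omits $L_{\rm pre}$. Some charge for $L_{\rm pre}$ is necessary: $mn$ recurrent layers of constant width can store one entry each and solve the task without attention.

## 3 The Cost of Coarse Retrieval

The results hold in both settings unless stated otherwise. Full proofs appear in Appendix B.

### 3.1 Trading Heads for Retrieved Cells

**Theorem 3.1.** *Let $n\ge q^2m^3$, and let $0\le s\le m/3$ be an integer. There is an $m$-hop block with accuracy at least $1/2$ such that, on every input,*
$$h=q^s,\qquad K\le(m+q+1)\,q^{m-2s}.$$
*It uses $\boldsymbol\kappa=(q,\dots,q)$, one recurrent layer, $m$ sparse layers, head dimension $\mathrm{poly}(q,m,\log n)$ and precision $O(\log n)$. Multiplying $h$ and $K$ by $\mathrm{poly}(q,m,\log n)$ makes it correct on every input.*

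*Proof sketch.* Give the $q$ entries of each cell distinct colors. Each head guesses the colors of $x_3,x_6,\dots,x_{3s}$. At level $3k$, only one entry per cell has the guessed color. At level $3k-1$, about one entry per cell points to that color, and the recurrent layer spreads these entries over distinct cells. At level $3k-2$, each of a cell's $q$ pointers finds a matching key under at most one guess. Each guess thus multiplies the number of heads by $q$ and cancels the branching at three levels. ∎

The main result is that this trade-off is optimal.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $n$. Suppose $q^m\le n^c$, and a block with $M$ hops, arbitrary widths and capacity $C\le n^c$ has accuracy at least $1/2$. Then $M\ge m$ and*
$$h^2\,\mathbb E[K]\ \ge\ 2^{-17}\binom{M-1}{m-1}^{-3}q^{m-1}.$$

*Proof sketch.* Divide the tables into windows that are much larger than the recurrent state. A correct block must usually have a head that passes through the windows of $x_1,\dots,x_m$.

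Suppose a head does so with probability $\tau$. Whenever two successful executions reach the same cell with the same local data, we can join the first part of one to the second part of the other. We perform this switch at every level. The resulting paths are still retrieved, although they no longer follow the composition chain.

An entropy calculation shows that there are $\Omega(\tau^3q^{m-1})$ such paths in expectation, with distinct endpoints. One factor $\tau$ accounts for the window contents, and one each for the entries chosen at odd and even levels. Summing over heads gives the bound. ∎

Every neighborhood contains $\star$, so $K\ge h$. For $M=m$, Theorem 3.2 therefore gives $\mathbb E[K]=\Omega(q^{(m-1)/3})$. The block of Theorem 3.1 has capacity $q^{O(m)}\,\mathrm{polylog}\,n$, which is below $n^c$ when $q^m$ is at most a small enough power of $n$. In this range, the optimal budget is $q^{m/3}$ up to a factor $\mathrm{poly}(q,m)$. Allowing $o(m)$ extra hops changes it by at most a further factor $2^{o(m)}$.

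### 3.2 Deeper Retrieval and Labelled Edges

Theorem 3.2 weakens when $M$ is much larger than $m$. The next result covers every depth.

**Theorem 3.3.** *With packed tokens, under the hypotheses of Theorem 3.2,*
$$h\cdot R(\boldsymbol\kappa)=\Omega(2^{\varepsilon m})$$
*for an absolute constant $\varepsilon>0$. If $\boldsymbol\kappa=(1,\dots,1)$, then $h^3(M+1)\ge2^{-14}q^{m-1}/m$.*

In particular, take $q=2$ and $m=\lfloor c\log_2n\rfloor$. Every MuRA block with accuracy at least $1/2$ then has capacity $n^{\Omega(1)}$. With one entry per token, the construction of [1] computes the same function with capacity $O(\log^3n)$.

The cost disappears if retrieval carries a little state. In *$Q$-labelled retrieval*, each packed token has $Q$ queries per head, and a path carries a label in $[Q]$, initially $1$. The label selects the query used for the next step. The new label is a function of the old label and the pre-attention representations of the step's two endpoints.

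**Theorem 3.4.** *With $Q=q$ labels, one head and $m$ hops compose $m$ functions with $K\le m+1$. For $1\le Q\le q$, Theorem 3.2 holds for $Q$-labelled retrieval with $(q/Q)^{m-1}$ in place of $q^{m-1}$.*

For block routing, the corresponding repair is to record which token attains the maximum in the selected block. This takes $\lceil\log_2q\rceil$ bits per edge and recovers the token-level chains of [1].

## 4 Related Work

**Shared memory and block-sparse attention.** The closest work is [1], whose results concern $q=1$. Block-level selection is used in HySparse [2], NSA [3] and MoBA [4]. Tian et al. [14] study the errors of selectors based on block summaries, and Rossi [15] evaluates block selection on pointer chasing. Our obstruction holds even with exact block scores. Ye et al. [5] prove a lower bound, linear in the block size, for one layer of block-compressed sparse attention on 2-Sum. We know of no earlier bound on how the cost of block size compounds across retrieval hops.

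**Expressivity of sequence models.** Lower bounds for composition are known for one attention layer [7], for multi-layer decoders [6] and for hybrids [5]. The hierarchy in [1] uses the communication bound of Viola and Wigderson [10]. These results exploit a shortage of rounds. Here there are enough rounds, and passing a pointer between tables takes $\log_2n$ bits for every $q$. We instead count the paths that a correct attention graph is forced to contain.

**Techniques.** Guessing random colors follows color-coding [11]. Nearly orthogonal keys are a standard way to attend to small sets; see [9]. Gluing pairwise marginals into a Markov chain is the entropy method for counting paths, as used by Kopparty and Rossman [12]. Our odd–even estimate is a simple case of Shearer's inequality [13].

## 5 Conclusion

MuRA's linear retrieval budget depends on having a separate node for each table entry. With $q$ entries per cell, heads and retrieved cells obey the trade-off $h^2K\approx q^m$, and a label identifying the entry removes the exponential cost.

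Our results are asymptotic and concern the expressivity of a single block as defined in [1]. They do not address training or post-attention recurrence. We also leave open whether the binomial factor in Theorem 3.2 can be removed. For very deep blocks, Theorem 3.3 bounds the retrieval tree size rather than the number of distinct retrieved cells.

## Appendix A: Additional Preliminaries

**Windows.** Each proof chooses a power of two $B$ and divides the tables into *windows* of $B$ cells, or $b=qB$ entries. We identify a window both with its cells and with the arguments it covers. Its *content* is the restriction of its table to those arguments.

**Deletion.** To *delete* cells is to remove them from all rankings without changing any query, key or value. Neighborhoods still have size at most $R(\boldsymbol\kappa)$. We use two facts.

- **(D1)** A $\boldsymbol\kappa$-path that avoids the deleted cells remains a $\boldsymbol\kappa$-path, because its ranks can only decrease.
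- **(D2)** A neighborhood that contains no deleted cell is unchanged, by induction on the hops.

**Information inequalities.** Logarithms are binary. We use the chain rule and convexity of relative entropy, and its superadditivity when the second argument is a product measure. Data processing gives, for every event $E$,
$$\mathrm{KL}(\nu\|P)\ge\nu(E)\log\frac1{P(E)}-1.\tag{1}$$
Let $X_1,\dots,X_k$ be independent and uniform, and let $\delta_i$ be the total variation distance from uniform of $X_i$ given a random variable $S$. Superadditivity, Pinsker's inequality and Jensen's inequality give
$$\frac1k\sum_i\mathbb E\,\delta_i\le\sqrt{I(X_1,\dots,X_k;S)/k}.\tag{2}$$

## Appendix B: Theorem Proofs

### B.1 Proof of Theorem 3.1

Let $B$ be the least power of two with $B\ge qm^3$.

**Coloring.** Divide $[n]$ into runs of $q$ consecutive arguments. Independently for each run, leave it uncolored with probability $1/m$. Otherwise, color it by a uniform bijection with $[q]$. Call the result $\chi$.

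For $k\in[s]$, let $V_k$ be the set of values of $g_{3k-1}$ on the window of $x_{3k-1}$. Then $x_{3k}\in V_k$ and $|V_k|\le b$. Call $\chi$ *good* for the input if, for every $k$, the argument $x_{3k}$ is colored and at most $B$ elements of $V_k$ have its color.

Fix $k$ and condition on a coloring of the run of $x_{3k}$. The number of other elements of $V_k$ with its color is a sum of independent Bernoulli variables with total mean at most $(1-1/m)B$. By Chebyshev's inequality, it reaches $B$ with probability at most $m^2/B$. So, for every input, $\chi$ fails to be good with probability at most
$$s\left(\frac1m+\frac{m^2}B\right)\le\frac12.$$
Fix a coloring that is good for at least half of the inputs.

**Offers and requests.** An *item* is a pair $(i,u)\in[m]\times[n]$. For each window $W$ except the last in the input, let $W^+$ be the next window in input order. The *home* of an item in the $a$-th cell of $W$ is the $a$-th cell of $W^+$.

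There is one head for each $\gamma\in[q]^s$. In that head, the cells of $W^+$ *offer* items of $W$ as follows.

- At levels $3k-2$ with $k\in[s]$, and at levels above $3s$, every item is offered by its home.
- At level $3k-1$, list the distinct values of color $\gamma_k$ that occur in $W$ in increasing order. For $a\le B$, the $a$-th cell of $W^+$ offers all items of $W$ having the $a$-th value, if there is one.
- At level $3k$, the item $(3k,u)$ is offered by its home exactly when $\chi(u)=\gamma_k$.

A cell offering $(i,u)$ with $i<m$ *requests* $(i+1,g_i(u))$. The cell $\star$ requests $(1,x)$. If $x$ lies in the last window of the input, $\star$ requests $(2,g_1(x))$ instead. The first $q$ cells of the input offer nothing, and we call them *sinks*.

In each head, an item is offered by at most one cell, and that cell precedes every cell requesting the item. A cell has at most $b$ offers and $q$ distinct requests. A cell offering items of level $3k-1$ or $3k$ has at most one distinct request.

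The recurrent layer stores the position, the previous window and the part of the current window read so far. It can therefore compute all offers and requests.

**Full attention.** By Hoeffding's inequality and a union bound, there are unit vectors $\phi_\iota\in\{\pm d_0^{-1/2}\}^{d_0}$, one per item, with pairwise inner products at most $1/(4qb)$ in absolute value. Here $d_0=O((qb)^2\log n)$ can be taken to be a power of four. Give each cell the query and key
$$\Big(\sum_{\iota\text{ requested}}\phi_\iota,\ \tfrac12\Big),\qquad\Big(\sum_{\iota\text{ offered}}\phi_\iota,\ \mathbf 1\{\text{sink}\}\Big).$$
The value of a cell in $W^+$ is the content of $W$, as a vector in $[n]^b$. All other values are zero. With block routing, all tokens of a cell receive the same vectors. The full-attention output projection is zero.

The unscaled score is at least $3/4$ on a cell offering a requested item, exactly $1/2$ on a sink, and at most $1/4$ elsewhere. Top-$q$ retrieval from $\star$ therefore follows exactly the requests that are offered, and otherwise reaches only sinks. Sinks lead only to sinks.

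If $\chi$ is good, the head with $\gamma_k=\chi(x_{3k})$ for all $k$ retrieves a cell offering each $(i,x_i)$. The only exception is $i=1$ when $\star$ already knows $g_1(x)$.

**Sparse layers.** Suppose the last token knows $x_i$. In every head, sparse layer $i$ uses the query $(\phi_{(i,x_i)},1/2)$, scaled so that logits are $\theta$ times the inner products. Here $\theta$ is a sufficiently large multiple of $\log n$.

Every head retrieves a sink, since $\star$ has one request and $q\ge2$. If a head has retrieved the cell offering $(i,x_i)$, its output is coordinatewise within $1/4$ of the content of the window of $x_i$. Otherwise its output is within $1/4$ of zero. A position-wise map rounds the outputs, selects a nonzero one and reads $x_{i+1}$. In the exceptional case, the first sparse layer is skipped. All logits are $O(\log n)$ in absolute value, so $O(\log n)$ bits suffice.

**Budget.** Let $P_i$ count the pairs $(\gamma,y)$ such that head $\gamma$ retrieves $y$ and $y$ offers an item of level $i$. In the exceptional case, count $\star$ as the level-1 cell. Then $P_1\le q^s$.

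For $i=3k-2$, the retrieved cells counted by $P_i$, and their requests, do not depend on $\gamma_k$. Fix the other coordinates of $\gamma$ and one such cell. It contributes $q$ pairs to $P_i$. Each of its at most $q$ requests is offered under at most one value of $\gamma_k$. Hence $P_{i+1}\le P_i$.

For $i\in\{3k-1,3k\}$, each cell has at most one request, so again $P_{i+1}\le P_i$. For $i>3s$, we have $P_{i+1}\le qP_i$. Thus $P_i\le q^{m-2s}$ for all $i$. Adding $\star$ and the sinks gives
$$K\le mq^{m-2s}+(q+1)q^s\le(m+q+1)q^{m-2s}.$$

**Correctness on every input.** Goodness depends only on the pairs $(V_k,x_{3k})_{k\in[s]}$, which take at most $n^{(b+1)s}$ values. By a union bound, some list of $\lceil m(b+1)\log n\rceil$ colorings contains a good one for every input. Use $q^s$ heads for each coloring in the list. ∎

### B.2 Proof of Theorem 3.2

Put $\Gamma=n^c$. The quantities $q^m$, $h$, $pd(L_{\rm pre}+1)$ and $R(\boldsymbol\kappa)$ are all at most $\Gamma$, and $m\le\log\Gamma$. Choose a power of two $B\in[\Gamma^2,2\Gamma^2)$.

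A quantity is *negligible* if it is at most $\Gamma^{O(1)}/n$, with an absolute constant in the exponent. We choose $c$ small enough that each negligible quantity below is at most $\Gamma^{-6}$.

**Fixing the recurrent states.** Let $\Sigma$ record the states of all recurrent layers at the end of every window. Then $H(\Sigma)\le\Gamma mn/b$.

The tables consistent with a value of $\Sigma$ form a product set, because each window need only lead from its prescribed initial states to its prescribed final states. Given $\Sigma$, the tables therefore have a product law $\rho=\bigotimes_W\rho_W$, and $x$ remains uniform and independent. On the support of $\rho$, the queries, keys and values in a window depend only on its content. Those of $\star$ depend only on $x$. We write $\rho(D)$ for the probability of a content $D$ in its window.

Let $W$ be a window at a level below $m$, let $u\in W$, and let $D$ be a content of $W$. Call $(u,D)$ *light* if
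$$\rho_W\{D':D'(u)=D(u)\}\le(1+1/m)/n.$$
Call it *regular* if, in addition, no other entry of $D$ points into the window containing $D(u)$. For all $u$ and $v$,
$$\Pr_{D\sim\rho_W}\big[(u,D)\text{ is light and }D(u)=v\big]\le\frac{1+1/m}n\le\frac2n.\tag{3}$$

**Lemma B.1.** *Let $W_i$ be the level-$i$ window of $x_i$, and let $D_i$ be its content. With probability at least $1/4$, all pairs $(x_i,D_i)$ with $i<m$ are regular, and some head has a $\boldsymbol\kappa$-path from $\star$ that meets all of $W_1,\dots,W_m$.*

*Proof.* We exclude three events of probability $o(1)$ from the event that the block is correct.

*Irregular pairs.* Let $\delta_{i,u}$ be the distance from uniform of $g_i(u)$ given $\Sigma$. Values of probability above $(1+1/m)/n$ have total probability at most $(m+1)\delta_{i,u}$. By (3) and independence of the levels, the first non-light pair occurs at level $i$ with conditional probability at most $\frac2n\sum_u(m+1)\delta_{i,u}$. Summing over $i$ and applying (2) gives $2m(m+1)\sqrt{\Gamma/b}=o(1)$.

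Without conditioning on $\Sigma$, the second requirement of regularity fails with probability at most $mb^2/n$.

*Skipping a window.* Fix $i<m$, and condition on $\Sigma$, $x$ and all windows other than $W_i$. This is legitimate because $W_i$ is determined by $x$ and the lower levels. The neighborhoods of $\star$ with $W_i$ deleted are now fixed, and they meet at most $hR(\boldsymbol\kappa)$ windows.

By (3), the probability that $(x_i,D_i)$ is light and $W_{i+1}$ is among these windows is at most $2bhR(\boldsymbol\kappa)/n$. By (D1), outside an event of probability $o(1)$, every $\boldsymbol\kappa$-path from $\star$ to $W_{i+1}$ therefore meets $W_i$, for all $i<m$.

*Answering without retrieving from $W_m$.* Let $\Sigma'$ consist of $\Sigma$, $x$ and the contribution of each level-$m$ window to the full-attention sums at $\star$. Given $\Sigma'$, windows remain independent, and those below level $m$ keep their laws. Since $x$ is independent of the tables, $I(g_m;\Sigma')=O(\Gamma mn/b)$. By (2),
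$$\mathbb E\,\frac1n\sum_u\max_v\Pr[g_m(u)=v\mid\Sigma']=o(1).\tag{4}$$

Define a guess by running the sparse layers on the true full-attention output at $\star$, using the neighborhoods with $W_m$ deleted. This guess is a function of $\Sigma'$ and the windows other than $W_m$. Apply (3) at level $m-1$. The probability that $(x_{m-1},D_{m-1})$ is light and the guess equals $g_m(x_m)$ is at most twice (4). If no head retrieves from $W_m$, then by (D2) the guess is the block's output.

Thus, with probability at least $1/2-o(1)$, the pairs are regular, some path reaches $W_m$, and that path meets $W_{m-1},\dots,W_1$. ∎

The central step is a bound for a single head. Fix $\Sigma$, a head, and width tuples $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_m$ with concatenation $\boldsymbol\lambda$. Put $W_0=\{\star\}$.

A *link* from a cell of $W_{i-1}$ to a cell of $W_i$ is a $\boldsymbol\lambda_i$-path between them that meets $W_i$ only at its end. An input is *tracked* if its pairs $(x_i,D_i)$ with $i<m$ are regular and there are cells $Y_i\in W_i$, for $0\le i\le m$, with consecutive cells linked.

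**Lemma B.2 (Switching).** *Suppose $R(\boldsymbol\lambda)\le\Gamma^5$ and $\tau:=\Pr[\text{tracked}\mid\Sigma]\ge\Gamma^{-5}$. Then*
$$\mathbb E\big[\,|\mathcal N^{\boldsymbol\lambda}(\star)|\ \big|\ \Sigma\,\big]\ge2^{-8}\,\tau^3q^{m-1}.$$

*Proof.* A *planting* is a sequence
$$(G,x,D_1,u_1,D_2,\dots,u_{m-1},D_m).$$
Here $G$ is a background list of tables and $W_1$ is the level-1 window of $x$. Each $D_i$ is a content for $W_i$. Each $u_i$ belongs to $W_i$, and $W_{i+1}$ is the level-$(i+1)$ window of $D_i(u_i)$. Let $G'$ be $G$ with every $W_i$ overwritten by $D_i$. At level $0$, put $D_0=x$ and let $u_0$ be a constant.

We use two laws on plantings. In both, $G\sim\rho$, $x$ is uniform, and each $D_i$ is a fresh sample from $\rho_{W_i}$.

- Under $\mathsf T$, the entries follow the composition chain: $u_1=x$ and $u_{i+1}=D_i(u_i)$.
- Under $\mathsf P$, each $u_i$ is a fresh uniform element of $W_i$.

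At each level, $G'$ is obtained by resampling one window chosen independently of that level. Hence, under both laws, $(G',x)$ is distributed as the input given $\Sigma$. Under $\mathsf P$, it is also independent of the uniform vector $\mathbf o\in[b]^{m-1}$ of offsets of the $u_i$ within their windows.

Let $\omega_i$ be the law of a uniform argument at level $i$ together with a $\rho$-sample of its window's content. Let $\bar\omega_i$ be the induced law of the window and its content. At level $0$, both denote the law of $x$.

**Step 1: Links depend only on neighboring windows.** For $0\le i\le m-2$, delete $W_{i+1}$ and all levels above $i+1$ from $G'$. Let $\mathcal A_i$ be the union of the resulting $\boldsymbol\lambda_{i+1}$-neighborhoods of the cells of $W_i$. This set has at most $BR(\boldsymbol\lambda)$ cells. The set and its query vectors depend only on $(u_i,D_i)$ and on levels $i$ and $i+1$ of $G$.

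Let $\kappa^*\le R(\boldsymbol\lambda)$ be the largest width in $\boldsymbol\lambda$. Call a planting *stable* if the following holds whenever $i+2\le l\le m$:

> In every ranking of every cell of $\mathcal A_i$, the best $\kappa^*$ cells of level $l$ lie outside $W_l$, whether level $l$ is taken from $G$ or from $G'$.

Let $G^{(i)}$ be $G$ with only $W_i$ and $W_{i+1}$ overwritten. In a stable planting, every ranking of a cell of $\mathcal A_i$ has the same first $\kappa^*$ cells in $G'$ and in $G^{(i)}$. By (D1), every non-final cell of a link from $W_i$ lies in $\mathcal A_i$, in either input. Therefore
$$\text{in a stable planting, }G'\text{ and }G^{(i)}\text{ have the same links from }W_i\text{ to }W_{i+1}.\tag{5}$$
For $i=m-1$, this holds by causality alone.

The stability condition for $(i,l)$ depends only on $(G,u_i,D_i,W_l,D_l)$. Suppose this tuple has the product law
$$\rho\otimes\omega_i\otimes\bar\omega_l.\tag{6}$$
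Then $W_l$ is uniform and independent of $\mathcal A_i$, its query vectors and level $l$ of $G$, taken jointly. The same is true with level $l$ of $G'$. So the condition fails with probability at most $2BR(\boldsymbol\lambda)\,q\,\kappa^*b/n$, which is negligible.

Now restrict $\mathsf T$ to plantings whose pairs $(u_i,D_i)$ are all regular. The law of the tuple is then at most four times (6). This follows from (3) at level $l-1$ and, if $i\ge2$, at level $i-1$.

Consequently, the plantings that are stable and have $(G',x)$ tracked carry $\mathsf T$-mass at least $3\tau/4$. For each of them, fix witnesses $Y_0,\dots,Y_m$, and put $Z_i=(W_i,D_i,Y_i)$.

**Step 2: Removing rare states.** Define probability distributions on the values of $(G,Z_i)$ by
$$\pi_0=\rho(G)/n,\qquad\pi_i=\rho(G)\,\rho(D_i)\,q/n\quad(1\le i<m).$$
Put $\eta=\tau/(4m)$. While some value of some $(G,Z_i)$ with $i<m$ has remaining mass strictly between $0$ and $\eta\pi_i$, discard all plantings with that value. Each value is discarded at most once, so the total loss is at most $m\eta=\tau/4$.

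Let $\mu$ be $\mathsf T$ conditioned on the remaining plantings. Then $\mu\le(2/\tau)\mathsf T$.

For $i\ge1$, by (3), a value of $(G,u_i,D_i,D_{i+1})$ has remaining mass at most $\rho(G)\frac2n\rho(D_i)\rho(D_{i+1})$. For $i=0$, the bound is $\rho(G)\rho(D_1)/n$. Dividing by $\eta\pi_i$ and using $q\ge2$ gives
$$\mu(u_i,D_{i+1}\mid G,Z_i)\le\rho(D_{i+1})/\eta\qquad(0\le i<m).\tag{7}$$

**Step 3: Switching at every level.** Define a law $\nu$ as follows. Draw $(G,x)$ from $\mu$. Then, for $i=0,\dots,m-1$, draw $(u_i,Z_{i+1})$ from $\mu(\,\cdot\mid G,Z_i)$.

By induction, $(G,Z_i,u_i,Z_{i+1})$ has the same law under $\nu$ and $\mu$. In particular, under $\nu$, every pair $(u_i,D_i)$ with $1\le i<m$ is regular. By (5), each $Y_i$ is also linked to $Y_{i+1}$ in $G^{(i)}$.

Apply (7) twice, sum over the $b$ choices of $u_{i+1}$, and use (3). For $0\le i\le m-2$, this gives
$$\nu(u_i,W_{i+2},D_{i+2}\mid\text{all draws up to }Z_i)\le\frac{2b^2}{\eta^2n}\,\rho(D_{i+2}).\tag{8}$$

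The law of $(G,W_i,D_i)$ under $\nu$ is at most $(4/\tau)\,\rho\otimes\bar\omega_i$. For $l\ge i+2$, apply (8) at index $l-2$ and sum over $u_{l-2}$. It follows that the law of $(G,u_i,D_i,W_l,D_l)$ under $\nu$ is at most $\Gamma^{O(1)}$ times (6). Hence a $\nu$-planting is stable except with negligible probability. In a stable planting, (5) lets us concatenate the links into a $\boldsymbol\lambda$-path in $G'$.

**Step 4: Distinct endpoints.** Given $(G',x)$, every offset vector $\mathbf o$ determines entries $u_1,\dots,u_{m-1}$ and windows $W_1,\dots,W_m$. Call $\mathbf o$ *live* if all its windows meet $\mathcal N^{\boldsymbol\lambda}(\star)$. Call it *isolated* if it is live and no other live vector has the same last window.

There are at most $|\mathcal N^{\boldsymbol\lambda}(\star)|$ isolated vectors. Therefore
$$\mathbb E\big[\,|\mathcal N^{\boldsymbol\lambda}(\star)|\ \big|\ \Sigma\,\big]\ge b^{m-1}\,\mathsf P(\text{isolated}).\tag{9}$$

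By Step 3, the vector drawn under $\nu$ is live except with negligible probability. Suppose another live vector, with entries $u'_i$ and windows $W'_i$, has the same last window. Take the largest $i$ with $u'_i\ne u_i$. Then $W'_{i+1}=W_{i+1}$. Regularity forces $W'_i\ne W_i$, so $i\ge2$.

By (D1), $W'_{i-1}$ meets the neighborhood of $\star$ computed with levels $i,\dots,m$ deleted. Let $\mathcal C_i$ consist of the windows reached from a level-$(i-1)$ window meeting this truncated neighborhood by following two table entries, with middle window different from $W_i$. Then $W_{i+1}\in\mathcal C_i$.

The set $\mathcal C_i$ has at most $R(\boldsymbol\lambda)b^2$ elements. It is determined by $u_{i-1}$ and the draws up to $Z_{i-1}$. By (8) at index $i-1$, the event $W_{i+1}\in\mathcal C_i$ has negligible probability. A union bound over $i$ gives
$$\nu(\text{isolated})\ge1-\Gamma^{-6}.\tag{10}$$

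**Step 5: Relative entropy.** Forget the witnesses, and regard $\nu$ as a law on plantings. Put $\beta_1=\mathrm{KL}(\mu_{G,x,D_1}\|\mathsf T_{G,x,D_1})$. For $1\le i<m$, put
$$\alpha_i=\log b-H_\mu(u_i\mid G,W_i,D_i),$$
$$\beta_{i+1}=\mathbb E_\mu\,\mathrm{KL}\big(\mu(D_{i+1}\mid G,u_i,D_i)\,\big\|\,\rho_{W_{i+1}}\big).$$

Expand $\mathrm{KL}(\nu\|\mathsf P)$ by the chain rule. The term for $(G,x,D_1)$ is $\beta_1$. Given the preceding part of the planting, the $\nu$-law of $(u_i,D_{i+1})$ is a mixture, over $Y_i$, of the laws $\mu(\,\cdot\mid G,Z_i)$. By convexity and the equality of marginals in Step 3, its term is at most
$$\begin{aligned}
&\mathbb E_\mu\,\mathrm{KL}\big(\mu(u_i,D_{i+1}\mid G,Z_i)\,\big\|\,\mathsf P(u_i,D_{i+1}\mid W_i,D_i)\big)\\
&\qquad=\alpha_i+\beta_{i+1}+I_\mu(Y_i;u_i,D_{i+1}\mid G,W_i,D_i)\\
&\qquad\le\alpha_i+\beta_{i+1}+\log B.
\end{aligned}\tag{11}$$
The last inequality is where coarseness matters: a window has $b$ entries but only $B$ cells.

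Conditioning on all of $(G,x,D_1,\dots,D_i)$ in the definition of $\beta_{i+1}$ can only increase it. The chain rule therefore gives
$$\sum_{i=1}^m\beta_i\le\mathrm{KL}(\mu\|\mathsf T)\le\log(2/\tau).$$

Under $\omega_i$, the argument is uniform given its window and content. Hence
$$\alpha_i\le\mathbb E_\mu\,\mathrm{KL}\big(\mu(u_i,D_i\mid G)\,\big\|\,\omega_i\big).$$
Let $J$ be either the odd or the even indices in $[m-1]$. For each $i\in J$ with $i\ge2$, apply (3) to the fresh content $D_{i-1}$. Since $(1+1/m)^m\le e$, the $\mu$-law of $(G,(u_i,D_i)_{i\in J})$ is at most
$$\frac{2e}\tau\,\rho\otimes\bigotimes_{i\in J}\omega_i.$$
Superadditivity now gives $\sum_{i\in J}\alpha_i\le\log(2e/\tau)$. Combining the three sums,
$$\mathrm{KL}(\nu\|\mathsf P)\le\Lambda:=(m-1)\log B+\log(8e^2/\tau^3).$$

We have $\Lambda=O(\log^2\Gamma)$, so (10) gives $\nu(\text{isolated})\ge(\Lambda+1)/(\Lambda+2)$. By (1), $\mathsf P(\text{isolated})\ge2^{-\Lambda-2}$. The right side of (9) is therefore at least
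$$\frac{\tau^3}{32e^2}\Big(\frac bB\Big)^{m-1}\ge2^{-8}\tau^3q^{m-1}.\qquad∎$$

**Summing over heads.** A path from Lemma B.1 has at least $m$ steps, so $M\ge m$. Cut it at its first cell in each $W_i$. The pieces are links for some division of $\boldsymbol\kappa$ into $m$ nonempty consecutive tuples. There are $A=\binom{M-1}{m-1}$ such divisions. We may assume $A\le\Gamma$, since otherwise the claimed bound is below $1$.

Let $\tau_j(\Sigma)$ be the largest tracking probability of head $j$ over all divisions. Lemma B.1 gives $\mathbb E\sum_j\tau_j\ge1/(4A)$. Replace each $\tau_j<1/(8Ah)$ by zero. The expected sum is still at least $1/(8A)$, and Lemma B.2 applies to every nonzero term. By Jensen's inequality,
$$\mathbb E[K]\ge2^{-8}q^{m-1}\,\mathbb E\sum_j\tau_j^3\ge2^{-8}q^{m-1}\,\frac h{(8Ah)^3}=\frac{2^{-17}q^{m-1}}{A^3h^2}.\qquad∎$$

### B.3 Proof of Theorem 3.3

Write
$$\boldsymbol\kappa=(1^{M_0},w_1,1^{M_1},\dots,w_t,1^{M_t}),\qquad w_a\ge2,$$
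where $1^{M_a}$ is a possibly empty run of ones. Put $R=R(\boldsymbol\kappa)$.

Counting rank sequences in $\{1,2\}^t$ gives $R\ge2^t$. Counting those with exactly $t$ ranks above $1$ gives
$$R\ge\prod_{a=0}^t(M_a+1)\prod_{a=1}^t(w_a-1).$$

Take a path from Lemma B.1, with its steps assigned to hops. For $1\le i<m$, let $t_i$ be the number of hops of width above $1$, up to and including the hop at which the path first enters $W_i$. Put $t_0=0$ and $t_m=t$. Let $\boldsymbol\lambda_i$ be the part of $\boldsymbol\kappa$ from the start of run $t_{i-1}$ to the end of run $t_i$. The input is tracked for these tuples.

There are $\binom{m-1+t}t\le A:=\binom{m+t}{t+1}$ possible sequences $(t_i)$. So some value of $\Sigma$, some head and some sequence have tracking probability $\tau\ge1/(4hA)$.

The concatenation $\boldsymbol\lambda$ contains each $w_a$ once and contains run $a$ exactly $1+m_a$ times, where $\sum_am_a=m-1$. The product $\prod_a(1+m_a)$ is at most the number of nonnegative integer $(t+1)$-tuples with sum at most $m-1$, which is $A$. Tree size is submultiplicative under concatenation, and $w_a+1\le3(w_a-1)$. Hence
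$$R(\boldsymbol\lambda)\le\prod_{a=0}^t\big((1+m_a)M_a+1\big)\prod_{a=1}^t(w_a+1)\le3^tAR.$$

Both $2^t$ and $2^m$ are at most $\Gamma$, so $R(\boldsymbol\lambda)\le\Gamma^5$ and $\tau\ge\Gamma^{-5}$. Lemma B.2, together with $|\mathcal N^{\boldsymbol\lambda}(\star)|\le R(\boldsymbol\lambda)$, gives
$$3^tA^4h^3R\ge2^{-14}q^{m-1}.$$

Choose $\varepsilon\in(0,1/6]$ small enough that $3^tA^4=O(2^{m/2})$ whenever $t<\varepsilon m$. In that case $h^3R=\Omega(2^{m/2})$, so $hR=\Omega(2^{m/6})$. If instead $t\ge\varepsilon m$, then $R\ge2^{\varepsilon m}$.

Finally, if $t=0$, there is only one sequence $(t_i)$. Then $\tau\ge1/(4h)$ and $R(\boldsymbol\lambda)\le m(M+1)$, and Lemma B.2 gives the second claim. ∎

### B.4 Proof of Theorem 3.4

**Construction.** Give the cell at position $y$ the key $(y,y^2)$. The query $(2z,-1)$ scores it $z^2-(y-z)^2$, and so uniquely selects position $z$.

Let the $a$-th query of a cell select the cell containing the entry to which its $a$-th entry points. Let the new label be that entry's offset within its cell. Treat $\star$ as having one entry, pointing to $x$ at level $1$. Then $m$ hops of width $1$ retrieve exactly the cells of $x_1,\dots,x_m$. Let each value be the content of its cell. The sparse layers read these cells in turn, using the same queries scaled by $\Theta(\log n)$ and rounding their outputs. An extra coordinate subtracting $z^2$ from the scores keeps all attention weights at most $1$.

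**Lower bound.** Regard paths as passing through pairs of a cell and a label. A starting pair and a rank sequence determine a path, so $R$ is unchanged. Each new label depends only on the old label and the two endpoints of the step. Thus (D1), (D2), Lemma B.1 and the argument for (5) remain valid.

In Lemma B.2, take $Y_i\in W_i\times[Q]$ for $i\ge1$, and let $\mathcal A_i$ consist of pairs. Its size bound gains a factor $Q$. For $i\ge1$, divide $\pi_i$ by $Q$, so that (7) gains a factor $Q$ and (8) gains a factor $Q^2$. Since $Q\le\Gamma$, all negligible quantities remain negligible.

In (11), $\log B$ becomes $\log(QB)$. The lemma's conclusion is therefore $2^{-8}\tau^3(q/Q)^{m-1}$, and the summation over heads is unchanged. ∎
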